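# A Lower Bound for Back-Elimination of Walsh Hadamard Rows from a Low-Coherence Start

Claude

*Autonomous unpublished manuscript*

**Abstract**

Back-elimination builds a sensing matrix by greedily deleting rows of the $p\times p$ Walsh Hadamard matrix. Qi, He, Hung and Chien (2024) proposed two versions of this method and suggested starting it from a good submatrix to save computation. We show that a good start does not ensure a good output. For fixed $\alpha\in(0,1]$, fixed $\varepsilon\in(0,1)$ and all large $p=2^m$, we construct a start with about $\alpha p$ rows and coherence $O(\log p/\sqrt p)$. Once either version has deleted a fraction $\varepsilon$ of these rows, a bounded number of columns are linearly dependent, however ties are broken. The coherence is then bounded away from zero, while random deletion keeps it at $O(\log p/\sqrt p)$ at every fixed sampling rate. For $\alpha=1$, the start lacks only $O(\sqrt p\log^2p)$ rows. The constants are very large, and the result does not cover the run that starts from the full matrix.

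**Keywords:** back-elimination, coherence, compressed sensing, greedy algorithm, Hadamard matrix, Reed-Muller code

## 1. Introduction

Many experimental designs are found by improving a criterion one run at a time. Such a search is simple and gives designs of every size, but its long-run behavior is seldom understood. This work studies the search that Qi et al. (2024) introduced for compressed sensing. Their method deletes rows of a Walsh Hadamard matrix according to the weight distribution of the associated Reed-Muller sub-code. It has a sequential version, Algorithm 1, and a weighted average version, Algorithm 2.

There is a wide gap between the computations and the guarantees for this method. At a fixed sampling rate $n/p$, the coherence reported by Qi et al. (2024) decays roughly like $p^{-1/2}$. Their Corollary 10 guarantees only $(p-n)/(3n)+o(1)$ for Algorithm 2, and their guarantee for Algorithm 1 is weaker. The proofs rest on one-step inequalities that hold however the current matrix was reached. Qi et al. (2024, Section 3.2) also remark that Algorithm 1 can start from any good sub-code and should then return a good one. One would therefore hope to sharpen the analysis and show that vanishing coherence is inherited. We prove that it is not, even when the start is almost the full matrix.

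Two lines of earlier work are related. The first gives upper bounds for greedy balancing. Spencer (1977) introduced the hyperbolic cosine algorithm, and Zouzias (2012) used a matrix version to construct expanding Cayley graphs. For the group $\mathbb F_2^m$, this is forward selection of Walsh Hadamard rows with weights tuned to the target coherence. Czerwiński et al. (2026) bounded the sums produced by Euclidean greedy signing of vectors from a finite set.

The second line constructs bad instances. Chrobak et al. (2006) and Hershkowitz and Kehne (2020) did so for greedy deletion in facility location. Rudin et al. (2004) found periodic orbits on which AdaBoost misses the optimal margin, and we borrow the idea of trapping a greedy method in such an orbit. Those authors were free to design the metric or the data matrix. Here the matrix is prescribed, and nearly all of its rows may be available to the algorithm. We know of no earlier lower bound for back-elimination beyond those that hold for all matrices or codes of the same size.

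## 2. Back-Elimination for Compressed Sensing

Let $p=2^m$, and let $H_{n,p}$ consist of $n$ rows of the Walsh Hadamard matrix $H_p$. Its coherence $\mu(H_{n,p})$ is the largest absolute inner product of two distinct columns, divided by $n$. Welch (1974) proved that it is at least $\sqrt{(p-n)/\{n(p-1)\}}$.

Index the rows by $z\in\mathbb F_2^m$, so that the columns are the characters of this group. A *signed character* $f$ is a nontrivial character or its negative. The sets $\{z:f(z)=1\}$ are the supports of the $2p-2$ nonconstant first-order Reed-Muller codewords. If the rows in $T$ have been deleted and $n$ rows remain, define the *height* of $f$ by $h(f)=\sum_{z\in T}f(z)$. The corresponding codeword has weight $\{n-h(f)\}/2$ on the remaining rows, and
$$\mu(H_{n,p})=\max_f h(f)/n .$$

**Definition 1** *Let $A_i(z)$ be the number of codewords of weight $i$ after the row $z$ is also deleted. At each step,*

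- *Algorithm 1 deletes a row that lexicographically minimizes $(A_0(z),A_1(z),\dots)$;*
- *Algorithm 2 deletes a row that minimizes $\sum_{i\ge1}b_iA_i(z)$, where $b_p=1$ and $b_{i-1}=b_i(1.5p+i)/i$;*
- *the geometric rule with ratio $B>1$ deletes a row that minimizes $\sum_{i\ge 0}b_iA_i(z)$, where $b_i=B^{-i}$.*

There are $2p$ codewords, so Algorithm 1 is the geometric rule with $B=2p+1$. As long as the minimum distance is at least 2, each rule minimizes the *cost*
$$\sum_f u(h(f))\,f(z),\qquad u(h)=b_{i-1}-b_i,\quad i=\frac{n-h}2. \tag{1}$$
The ratio $u(h+2)/u(h)$ is $B$ for a geometric rule and $(1.5p+i)/(i-1)$ for Algorithm 2. Thus every rule tries hardest to lower the highest characters.

## 3. The Proposed Example

We split $\mathbb F_2^m$ into a bounded number of parallel affine subspaces, called *fibers*, and make the algorithm delete a whole fiber. The construction has two steps. The first is a periodic schedule that says which fiber to visit. The second is a route that says which row to take within that fiber. The starting matrix is then chosen so that each step of the route is the unique greedy choice.

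### 3.1 A Periodic Schedule

Let $Q>2$ be an odd power of two and let $\chi$ be the canonical additive character of $\mathbb F_Q$, so that $\chi(1)=-1$. The fibers are indexed by the space $\mathcal X$ of polynomials of degree at most two in $N=(N_1,\dots,N_r)$ over $\mathbb F_Q$. Its dimension over $\mathbb F_2$ is $k=\binom{r+2}2\log_2Q$. Both $Q$ and $r$ will be constants. The *evaluation characters* of $\mathcal X$ are
$$X\mapsto\chi(cX(N)),\qquad c\in\mathbb F_Q^*,\ N\in\mathbb F_Q^r .$$

Let $M=r^4$, choose $M_1\in[r^5,2r^5]$ equal to three times a power of two, and let $w$ be an odd integer nearest to $\sqrt r$. Draw the following subsets of $\mathcal X$, called *blocks*, independently.

- $M_1$ *ordinary* blocks $\{P+v+jN_1:v\in\mathbb F_Q,\ j\in\{0,1\}\}$, with $P$ uniform in $\mathcal X$.
- $M$ *split* blocks $\{(v+\mathbf a\cdot N)(v'+\mathbf b\cdot N):v,v'\in\mathbb F_Q\}$, with $\mathbf a,\mathbf b$ uniform subject to $\mathbf b_1=1$.
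- $M$ *norm* blocks, formed like ordinary blocks from $P=(\mathbf a\cdot N)^2+(\mathbf a\cdot N)(\mathbf b\cdot N)+(\mathbf b\cdot N)^2+\mathbf l\cdot N$, with $\mathbf a,\mathbf b,\mathbf l$ uniform.

Split and norm blocks are called *special*. Their purpose is to give the evaluation characters the largest bias, much as low-weight codewords do in the short code of Barak et al. (2015). Let $\Phi$ be the union of all blocks, and put $L=|\Phi|$ and $\Sigma(\zeta)=\sum_{X\in\Phi}\zeta(X)$.

The *label* of $X$ is the vector of coefficients of $N_2N_3,N_4N_5,\dots$. It is constant on each block. Let $\sigma(X)$ be $\chi$ of the coefficient of $N_1$. Order each block so that $\sigma$ alternates, starting with $+1$. In an ordinary block, let element $j$ differ from element $0$ by $v_{\lfloor j/2\rfloor}+jN_1$, where $v_0=0,v_1,\dots$ is a fixed enumeration of $\mathbb F_Q$.

For $i=0,1,2,\dots$, take a copy of ordinary block $i \bmod M_1$ and put its element $j$ at position $2Qi+jw$, for $0\le j<2Q$. These positions are distinct and include all integers from $2Qw$ on. Each successive group of $M_1$ copies forms a *round*.

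List the special blocks with split and norm blocks alternating, and cut the list into consecutive pairs of elements. In every round, insert these pairs immediately after the first elements of ordinary blocks, spaced as evenly as possible and in the same places. Successive pairs are then $\Theta(r)$ positions apart.

Reading off the elements in order gives the *schedule* $\varphi_0,\varphi_1,\dots$, with $\varphi_{t+L}=\varphi_t$ for $t\ge L$. A block is *open* if its current copy has been started but not completed. For large $r$, at most $w$ ordinary blocks and one special block are open at any time. Write
$$h_t(\zeta)=\sum_{s<t}\zeta(\varphi_s).$$

### 3.2 A Route through the Rows

Suppose that $p=2^kq^2$. Identify the rows with $\mathcal X\times\mathbb F$, where $\mathbb F=\mathbb F_{q^2}$. The characters are $(X,x)\mapsto\zeta(X)\psi(\xi x)$, where $\psi$ is the canonical character of $\mathbb F$. We denote them by $(\zeta,\xi)$.

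Let $\omega$ be a primitive element of $\mathbb F$ and let $\operatorname{tr}x=x+x^q$. Put $x_{3s}=\omega^s$ for every integer $s$. For $(i,\lambda)=(3s+1,1)$ and $(3s+2,\omega)$, define $x_i$ by
$$\operatorname{tr}(\lambda\omega x_i)=\operatorname{tr}(\lambda\omega x_{3s-3}),\qquad \operatorname{tr}(\lambda(1+\omega)x_i)=\operatorname{tr}(\lambda(1+\omega)x_{3s}). \tag{2}$$
Since $\omega\notin\mathbb F_q$, this makes $x_i$ an invertible linear function of $\omega^s$. Adding the two equations gives
$$\operatorname{tr}(\lambda x_{3s+3})=\operatorname{tr}(\lambda x_i). \tag{3}$$

Give the value $x_i$ to all elements of the $i$th ordinary copy, and to any special pair inserted after its first element. The *route* is the sequence of rows $z_t=(\varphi_t,\text{its value})$.

By (2) and (3), each $x_i$ is determined by two equations $\operatorname{tr}(\lambda x_i)=\operatorname{tr}(\lambda x_{i'})$ with $i-5\le i'<i$. We call each equation a *link* between the two blocks, with multiplier $\lambda$. Each special pair also has two links, with multipliers $1$ and $\omega$, between its block and the ordinary block whose value it shares. The links repeat in every round, so their number does not depend on $m$.

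The element $\omega^{M_1/3}$ is primitive. Hence, over $q^2-1$ rounds, the route visits each row of $\Phi\times\mathbb F^*$ exactly once. For a primitive $\omega'$ and $\xi\neq0$, the Pólya–Vinogradov bound says that any sum of fewer than $q^2$ consecutive terms $\psi(\xi\omega'^j)$ is $O(q\log q)$ (Lidl and Niederreiter, 1997, Chapter 8). Applying it in each fiber gives, throughout these rounds,
$$\Big|\sum_{s<t}(\zeta,\xi)(z_s)\Big|=O(m\sqrt p)\qquad(\xi\ne0). \tag{4}$$

For a link $\ell$, let $\mathcal A_\ell$ be the set of characters $X\mapsto\sigma(X)\eta(\text{label of }X)$. Here $\eta$ ranges over the characters of the label space that take opposite values on the two linked blocks. We will choose an $\mathbb F_2$-basis $\Xi_\ell$ of $\lambda\mathbb F_q$, where $\lambda$ is the multiplier of $\ell$. For $\xi\in\Xi_\ell$, the set $\mathcal A_\ell\times\{\xi\}$ is called a *register*. Its heights will store one bit of the link equation.

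## 4. Theoretical Analysis

We state the main result first and then the steps that lead to it. Appendix A contains the proofs.

**Theorem 2** *Fix $\alpha\in(0,1]$, $\varepsilon\in(0,1)$ and $B>1$. There is a constant $C$ such that, for every sufficiently large $p=2^m$, some $H_{n_0,p}$ has the following properties.*

*(i) $|n_0-\alpha p|\le C\sqrt p\log^2p$ and $\mu(H_{n_0,p})\le C\log p/\sqrt p$.*

*(ii) Start Algorithm 1, Algorithm 2 or the geometric rule with ratio $B$ from $H_{n_0,p}$, and break ties arbitrarily. For every $1\le n\le(1-\varepsilon)n_0$, the output has a linearly dependent set of at most $C$ columns, and $\mu(H_{n,p})\ge1/C$.*

For $\alpha<1$, the start is within a factor $O(\log p)$ of the Welch bound. The output gives the same measurements for two different signals of bounded sparsity, so no reconstruction method can recover both. The case $\alpha=1$ limits how far the guarantees of Qi et al. (2024) can be improved.

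**Corollary 3** *Fix $\varepsilon\in(0,1)$. For all large $p$, one can delete $O(\sqrt p\log^2p)$ rows of $H_p$ so that, if Algorithm 1 or 2 makes the remaining deletions, the minimum distance is at most $(1/2-c)n$ for every $1\le n\le(1-\varepsilon)p$. Here $c>0$ depends only on $\varepsilon$.*

Therefore an analysis that tolerates this many preliminary deletions cannot prove that the coherence tends to zero at any fixed sampling rate below one.

The first step concerns the blocks. The *rank* of a quadratic polynomial means the rank of its associated alternating bilinear form.

**Lemma 4** *For fixed $Q\ge8$ and large $r$, the blocks can be chosen so that:*

*(a) the labels of any $4w$ or fewer blocks are linearly independent over $\mathbb F_2$;*

*(b) the sum of the polynomials $P$ over any nonempty set of at most $4w$ ordinary blocks has rank at least $r/2$;*

*(c) $|\Sigma(\zeta)|\le MQ$ for every nontrivial $\zeta$, and $\Sigma(\zeta)=MQ$ for every evaluation character.*

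By (c), the evaluation characters rise in every round. We need a set of them for which the schedule is nevertheless the greedy choice. Each will pass through a peak at its own time, and the next lemma describes the signs near a peak.

Let $K$ be a multiple of four. Choose $\pi\in\{\pm1\}^K$ with sum zero, with probability proportional to $\prod_{s:\pi_s=1}(1+s/K^3)$. Put $\pi_J=\prod_{s\in J}\pi_s$, $S_\tau=\sum_{s\le\tau}\pi_s$ and $Z_\tau=E\,B^{S_\tau/2}$. Let $E_\tau$ denote expectation after reweighting by $B^{S_\tau/2}/Z_\tau$.

**Lemma 5** *Given $1<B_0<B_1$, there is $\theta\in(0,1/4)$ such that the following holds for all large $K$. If $B\in[B_0,B_1]$, or if $B$ is sufficiently large in terms of $K$, there are $\gamma\in(0,\theta]$ and a set $I\subset\{0,\dots,K-1\}$ containing $K/2$ and $K/2+1$ such that:*

*(a) for $\tau\in I$, we have $E_\tau\pi_{\tau+1}\le-2\theta$, and $E_\tau\pi_J\ge E_\tau\pi_{\tau+1}+\gamma$ for every $J$ other than $\{\tau+1\}$ and its complement;*

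*(b) $K^2B^3\max(B^{\sqrt K},\max_{\tau\notin I}Z_\tau)\le\gamma\min(Z_{K/2},Z_{K/2+1})$.*

**Theorem 6** *Given $1<B_0<B_1$, there is $Q$ with the following property. For all large $r$, with blocks as in Lemma 4, some set $\mathcal P$ of $O(r^8)$ evaluation characters satisfies*
$$\sum_{f\in\mathcal P}B^{h_t(f)/2}\{f(X)-f(\varphi_t)\}>0\qquad(t\ge L,\ X\ne\varphi_t) \tag{5}$$
*for all $B\in[B_0,B_1]$ and all sufficiently large $B$.*

It remains to delete a few rows that lift $\mathcal P$ above the registers, and the registers above all other characters with $\xi\ne0$. Write $\widehat R(\zeta,\xi)$ for the sum of $(\zeta,\xi)$ over a set $R$ of rows.

**Lemma 7** *Fix $\alpha\in(0,1]$, a large $r$, a set $\mathcal P$ as in Theorem 6, and then a large constant $C_1$. For large $m\equiv k\pmod 2$, there are disjoint bases $\Xi_\ell$, positive integers $\Delta\sim C_1m\sqrt p$ and $\kappa=(1-\alpha)q^2+\Theta(m\Delta)$, and a set $R\subset(\mathcal X\setminus\Phi)\times\mathbb F$ of size $\kappa(2^k-L)+O(\Delta)$ such that:*

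*(a) $\widehat R(\zeta,0)+\kappa\Sigma(\zeta)$ equals $4\Delta$ for $\zeta\in\mathcal P$, and has absolute value at most $\Delta$ for every other nontrivial $\zeta$;*

*(b) $\widehat R(\zeta,\xi)$ equals $\Delta$ on every register, and has absolute value at most $\Delta/4$ for every other character with $\xi\ne0$.*

## 5. Comparison with Other Deletion Rules

Other rules do well from the same start. The next bounds are the standard estimates of Spencer (1977) and Hoeffding (1963), stated for deletion.

**Proposition 8** *From any start with coherence $\mu_0$, the geometric rule with ratio $B$ gives*
$$n\mu(H_{n,p})\le n_0\mu_0+\frac{2\log(2p)}{\log B}+\frac{(n_0-n)\log B}4 .$$
*For any given $n$, uniformly random deletion gives $\mu(H_{n,p})\le\mu_0+2\sqrt{\log(2p)/n}$ with probability at least $1-1/(2p)$.*

Table 1 compares the rules from the start in Theorem 2. The loss against random deletion is a factor of order at least $\sqrt p/\log p$. By the Welch bound, no loss at these sampling rates can exceed order $\sqrt p$.

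| Deletion rule | Coherence |
|---|---|
| Algorithm 1 or Algorithm 2 | at least $1/C$ |
| Geometric, with the fixed ratio $B$ | at least $1/C$ |
| Geometric, with $\log B=\sqrt{8\log(2p)/p}$ | $O(\log p/\sqrt p)$ |
| Random | $O(\log p/\sqrt p)$ with high probability |

Table 1: Coherence at a fixed sampling rate in $(0,(1-\varepsilon)\alpha)$

## 6. Discussion

We showed that neither version of back-elimination preserves vanishing coherence from every start. Qi et al. (2024) asked for better deletion criteria, and our results give an answer for geometric weights. Every fixed ratio $B>1$ fails from some low-coherence start. In contrast, if $B\to1$ and $p\log B/\log p\to\infty$, Proposition 8 preserves vanishing coherence at every fixed sampling rate.

The constant $C$ is enormous, so the example says nothing against the tabulated designs with $p\le16384$. We also have not determined what happens when the algorithms start from $H_p$ itself. By Corollary 3, a proof of vanishing coherence for that run would have to use more about its early deletions than their number and the bound in Theorem 2(i).

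## Appendix A. Proofs

We use the inequality of Hoeffding (1963) for independent variables and for sampling without replacement. In both cases, a sum of $j$ terms bounded by $a$ in absolute value exceeds its mean by $s$ with probability at most $\exp\{-s^2/(2ja^2)\}$.

### Proof of Lemma 4

There are $\exp\{O(\sqrt r\log r)\}$ sets of at most $4w$ blocks. The coordinates of a label are independent, and each takes any given value with probability at most $2/Q$. A union bound gives (a). In particular the blocks are disjoint. In a split block $\mathbf a$ and $\mathbf b$ are then independent, so its $Q^2$ elements are distinct.

Put $s=\lceil r/2\rceil$. There are $O(Q^{s(r-s)})$ subspaces of dimension $s$. Each lies in the radical of a uniform alternating form with probability $Q^{-s(r-s)-\binom s2}$. Another union bound gives (b).

For (c), put $N_0=1$ and write $X=\sum_{i\le j}X_{ij}N_iN_j$. Then $\zeta(X)=\chi(\sum_{i\le j}\Gamma_{ij}X_{ij})$ for a nonzero symmetric matrix $\Gamma$. On a split block, $\zeta$ equals $\chi((v,\mathbf a)^\top\Gamma(v',\mathbf b))$.

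If $\Gamma_{00}\ne0$, each ordinary or norm block has sum zero and each split block has sum $\pm Q$. The sign is positive for an evaluation character.

Suppose that $\Gamma_{00}=0$, and let $\Gamma$ have rank $\varrho$. The expected sums over the three kinds of blocks are as follows.

- For an ordinary block it is zero.
- For a split block it is $Q^2\Pr\{\Gamma(v',\mathbf b)=0\}$, which is $0$ or $Q^{2-\varrho}$.
- For a norm block it is zero unless row $0$ of $\Gamma$ vanishes, by averaging over $\mathbf l$. In that case $\zeta(P)$ is $\chi(\mathbf a^\top\Gamma\mathbf b)$ times additive characters of $\mathbf a$ and $\mathbf b$. The expected sum is then at most $2Q^{1-\varrho}$ in absolute value.

If $\varrho=1$, then $\Gamma=\mathbf d\mathbf d^\top$ with $\mathbf d_0=0$. The expected sum over a norm block is then $2Q\,E\chi(x^2+xy+y^2)=-2$, with $x,y$ uniform in $\mathbb F_Q$. Here we used $\chi(x^2)=\chi(x)$, so that averaging over $x$ forces $y=1$.

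In all cases $|E\Sigma(\zeta)|\le M(Q-2)$. A deviation exceeding $M$ has probability $\exp\{-\Omega(M^2/M_1)\}=\exp\{-\Omega(r^3)\}$. There are only $\exp\{O(r^2)\}$ characters, so (c) follows. ∎

### Proof of Lemma 5

Call the coordinates $s\le\tau$ the past and the others the future. The number of minus signs is even, so $\pi_J=\pi_{J^c}$. Replacing the law of $\pi$ by the uniform law changes all probabilities by a factor $1+O(1/K)$. We need the nonuniform weights only through the following bound, obtained by exchanging two coordinates:
$$E_\tau(\pi_s-\pi_{\tau+1})\ge\tfrac12K^{-3}\Pr\nolimits_\tau(\pi_s\ne\pi_{\tau+1})\qquad(s>\tau+1). \tag{6}$$
It also holds conditionally on $S_\tau$. Put $\nu=\tanh(\frac14\log B)$ and $\theta=\frac14\tanh(\frac14\log B_0)$.

*The case $B\in[B_0,B_1]$.* Let $\Lambda(y)=\frac{1+y}2\log(1+y)+\frac{1-y}2\log(1-y)$. By Stirling's formula, if $\tau=xK$, the value $S_\tau=yK$ contributes
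$$\exp\Big[K\Big\{\frac y2\log B-x\Lambda\Big(\frac yx\Big)-(1-x)\Lambda\Big(\frac y{1-x}\Big)+o(1)\Big\}\Big]$$
to $Z_\tau$. By strict convexity, the two subtracted terms total at least $\Lambda(2y)$, with equality only if $y=0$ or $x=1/2$. The exponent therefore has a unique maximum, at $(x,y)=(1/2,\nu/2)$, and this maximum is positive.

Take $\gamma=K^{-4}$ and $I=\{\tau:|\tau/K-1/2|\le\eta_K\}$, where $\eta_K\to0$ slowly enough. Then (b) holds, uniformly in $B$ by compactness. Also $S_\tau/K\to\nu/2$ in probability under $E_\tau$, uniformly for $\tau\in I$. By exchangeability within the past and within the future, any bounded number of coordinates are asymptotically independent. Their means are $\nu$ in the past and $-\nu$ in the future.

We may assume $|J|\le K/2$. If $J$ is a single future coordinate, (a) follows from (6). For any other $J$ of bounded size, $E_\tau\pi_J\ge-\nu^2-o(1)$, which suffices.

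If $|J|\ge j$, choose $j$ disjoint pairs of coordinates, each with one member in $J$ and one outside. Condition on the sum of each pair and on all other coordinates. The pairs become independent. Each pair with sum zero contributes a factor of absolute value at most $(B-1)/(B+1)+o(1)$ to the mean of $\pi_J$. The pairs have sum zero asymptotically independently, with probability at least $(1-\nu^2)/2$ each. Hence
$$|E_\tau\pi_J|\le(1-c)^j+o(1) \tag{7}$$
for a constant $c>0$. A large fixed $j$ gives (a).

*The case $B\to\infty$.* Take $I=\{\tau:|\tau-K/2|\le12\}$ and $\gamma=B^{-2}$. Since $Z_\tau$ has order $B^{\min(\tau,K-\tau)/2}$, (b) holds. Let level 0 be the event that $S_\tau$ is maximal, and level 1 the event that it takes its next value. On level 0 the future has at most 12 plus signs, which gives the first part of (a). For the second part, it suffices to show that $\pi_J-\pi_{\tau+1}$ has positive mean on level 0, or zero mean there and positive mean on level 1. On each level, the past and the future are independent.

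Suppose that $\tau<K/2$. On level 0 the past is all plus, and the $K'=K-\tau$ future coordinates contain $e\in[1,12]$ plus signs. Thus $\Pr(\pi_{\tau+1}=1)\sim e/K'$. Taking complements, assume that $J$ contains $j\le K'/2$ future coordinates.

- If $j$ is even, $\Pr(\pi_J=1)\ge2^{-13}$, since all the future plus signs may miss $J$.
- If $j\ge3$ is odd, $\Pr(\pi_J=1)\ge(1-o(1))\,e(j/K')(1-j/K')^{e-1}\ge2e/K'$.
- If the future part of $J$ is $\{s\}$ with $s>\tau+1$, use (6).
- If it is $\{\tau+1\}$, then $J$ meets the past and level 0 gives a tie. On level 1 the past has one minus sign, which lies in $J$ with positive probability. Since $\pi_{\tau+1}$ has negative mean there, $\pi_J$ has the larger mean.

Suppose that $\tau\ge K/2$. On level 0 the future is all minus, so we may assume that $\pi_J=-1$ throughout level 0. On level 1 the future has one plus sign, located at $s$ with a probability $a_s$ that increases strictly in $s$.

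If $\tau>K/2$, the past has both signs on level 0, so $J$ contains all or none of it. Taking complements, $J$ is an odd subset of the future. On level 1, $\Pr(\pi_J=1)=\sum_{s\in J}a_s>a_{\tau+1}$.

If $\tau=K/2$, the future part of $J$ is odd, so it is a proper nonempty subset of the future. Let $a$ be the sum of $a_s$ over this part. On level 1, $\Pr(\pi_J=1)$ is a convex combination of $a$ and $1-a$, according to whether the past minus sign misses $J$. Both numbers are at least $a_{\tau+1}$. Equality forces $J$ to be $\{\tau+1\}$ or its complement. ∎

### Proof of Theorem 6

Take $\theta$ from Lemma 5 and $Q\ge100/\theta$. Put $\beta=\theta/4$ and $c_0=\beta/(4Q)$. Fix a large $K$, and then let $r\to\infty$. Set
$$W=\lfloor r^{1/3}\rfloor,\qquad \bar h=\beta W/Q,\qquad \delta=MQ/L=O(1/r).$$
Let $\bar h_g$ be the integer congruent to $g$ modulo 4 in $[\bar h+\delta g,\bar h+\delta g+4)$. For an evaluation character, completed ordinary blocks contribute zero to $h_t$, and the special elements contribute $\delta t+O(1)$.

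Let $Y_g=\sum_{s<g}\varphi_s$. The elements of a completed block sum to zero, so only open blocks contribute to $Y_g$. Let $V_g$ be the $\mathbb F_2$-span of $Y_g,\varphi_g,\dots,\varphi_{g+K-1}$.

Call $[g-W,g+K+W)$ the *window*. It contains at most one element of each ordinary block and at most one special pair. The *adjusters* are the ordinary blocks whose first element lies in $[g-w/2,g-W)$. There are $\Theta(w)$ of them, and their second elements come after the window.

For each $g\in[2L,3L)$ and each $\pi$ with sum zero, we construct a set $\mathcal P_{g,\pi}$ of $r^3\prod_{s:\pi_s=1}(K^3+s)$ evaluation characters. These sets will be disjoint and will have three properties.

(A) Each member satisfies $h_g(f)=\bar h_g$ and $f(\varphi_{g+s-1})=\pi_s$ for $1\le s\le K$.

(B) If $t\ge L$ is at distance $d\ge1$ from $[g,g+K]+L\mathbb Z$, each member satisfies
$$h_t(f)\le\bar h+\delta t+2\sqrt K-c_0\min(d,W).$$

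(C) If $X\notin V_g$, the average of $f(X)$ over $\mathcal P_{g,\pi}$ is at most $\theta$ in absolute value.

Note that $h_g(f)=\bar h_g$ implies $f(Y_g)=(-1)^{(g-\bar h_g)/2}=1$.

*Step 1: these properties imply (5).* Let $\mathcal P_g=\bigcup_\pi\mathcal P_{g,\pi}$ and $\mathcal P=\bigcup_g\mathcal P_g$. Since $\bar h_{g+L}=\bar h_g+MQ$ and $Y_{g+L}=Y_g$, we may read $g$ modulo $L$. Divide (5) by $|\mathcal P_g|B^{(\bar h+\delta t)/2}$, which does not depend on $g$.

Suppose that $\tau=t-g\in I$, and let $\bar f_\pi(X)$ be the average of $f(X)$ over $\mathcal P_{g,\pi}$. The contribution of $\mathcal P_g$ is a factor of at least $B^{-1/2}$ times
$$Z_\tau E_\tau\{\bar f_\pi(X)-\pi_{\tau+1}\}.$$
If $X\notin V_g$, this expectation is at least $\theta\ge\gamma$, by (C) and Lemma 5. If $X\in V_g$, then $\bar f_\pi(X)=\pi_J$ for some $J$. The expectation is then at least $\gamma$, or else it is zero and $X+\varphi_t\in\operatorname{span}(Y_g,Y_{g+K})$.

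The elements $Y_g,\varphi_g,\dots,\varphi_{g+K}$ are linearly independent. To see this, apply Lemma 4(a) to the labels in a relation. The adjusters exclude $Y_g$, and each ordinary element is then excluded by its own block. Two special elements are independent because they are distinct and nonzero.

It follows that $Y_g,\dots,Y_{g+K+1}$ are independent. Since $X\ne\varphi_t$, the zero case cannot occur for two consecutive values of $g$. The sets with $\tau\in I$ therefore contribute at least $\gamma B^{-1/2}\min(Z_{K/2},Z_{K/2+1})$.

By (A) and (B), the other sets contribute at most
$$2KB^2\max_{\tau\notin I}Z_\tau+2B^{\sqrt K}\Big\{\frac2{1-B_0^{-c_0/2}}+LB_0^{-c_0W/2}\Big\}$$
in absolute value. The term in braces is at most $K$. Lemma 5(b) now gives (5).

*Step 2: a distribution on evaluation characters.* Fix $g$ and $\pi$, and let $f$ correspond to $(c,N)$. Let $\mathcal I$ consist of the ordinary blocks that are open at time $g$ or meet the window, so $|\mathcal I|\le2w$. For $i\in\mathcal I$, put $e_i=\chi(cP_i(N))$.

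At most two special blocks are open at time $g$ or meet the window. Let $y$ list $N_1$ and the values of the linear forms that define them, so $y$ has at most seven entries. Then $h_g(f)$ and the values of $f$ in the window are functions of $(c,y,e)$.

Define a conditional law $\Pi(e\mid c,y)$ as follows. First choose the signs of all blocks other than the adjusters, independently.

- If the block contains $\varphi_{g+s-1}$ with $1\le s\le K$, make $f(\varphi_{g+s-1})=\pi_s$. Call such a block *central*.
- If its first or last element lies in $[g-W,g)$, give $f$ mean $\beta$ at that element. If its first or last element lies in $[g+K,g+K+W)$, give $f$ mean $-\beta$ there.
- Choose the other signs uniformly.

Then choose the values of $f$ at the first elements of the adjusters uniformly, subject to $h_g(f)=\bar h_g$. The required sum has the correct parity. If it exceeds $w^{0.6}$ in absolute value, declare failure and choose these values without constraint.

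The biased first elements before $g$ contribute $\bar h/2+O(1)$ to the mean of $h_g$. So do the blocks with a biased last element after $g$, because $f$ sums to zero on each ordinary block. The required sum therefore has mean $O(1)$ and variance $O(w)$. Failure has probability $o(1)$, uniformly in $(c,y)$.

Let $\rho(c,y)=\prod\{1+\pi_sf(\varphi_{g+s-1})\}$, where the product is over the at most two special elements with $1\le s\le K$. Let $\mathbb P$ be the law of $(c,N)$ whose density with respect to the uniform law is proportional to
$$\rho(c,y)\,2^{|\mathcal I|}\,\Pi(e\mid c,y).$$

We use two standard estimates for uniform $(c,N)$. If $P$ has rank $\varrho$ and $|a|\le1$, expanding $a$ in characters of $y$ and evaluating the quadratic Gauss sums gives
$$|E\,a(c,y)\chi(cP(N))|\le Q^{7-\varrho/2}. \tag{8}$$
A nonzero $P\in\mathcal X$ vanishes with probability at most $2/Q$, so
$$|E\,\chi(cP(N))|=\frac{|Q\Pr\{P(N)=0\}-1|}{Q-1}\le\frac1{Q-1}. \tag{9}$$

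By (8) and Lemma 4(b), the signs of any $3w$ ordinary blocks are uniform and independent of $(c,y)$, up to total variation $e^{-\Omega(r)}$. The normalizing constant of $\mathbb P$ is thus $E\rho+o(1)$, and $|E\rho-1|\le3/(Q-1)$ by (9). The density is $O(4^w)$. Hence, up to an error $e^{-\Omega(r)}$, the signs in $\mathcal I$ follow $\Pi$ under $\mathbb P$, and those of any $w$ further ordinary blocks are independent and uniform.

*Step 3: (A) and (B) are likely under $\mathbb P$.* Property (A) holds unless failure occurs. For $d\le W$, consider the sum of $f$ over the $d$ steps before $g$. Given $(c,y)$, its terms are independent and its mean is at least $4c_0d-4$. The probability that it is below $c_0d-\sqrt K$ for some $d$ is at most
$$\sum_{d\ge1}\exp\{-(3c_0d+\sqrt K-4)^2/(2d)\}+o(1),$$
which is below $\theta/50$ for large $K$. The steps after $g+K$ are symmetric, and $h_{g+K}=h_g$. This gives (B) for $d\le W$.

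Now let $d>W$ and $|t-g|\le L/2$. Consider the blocks with a biased first element. Their first elements add to the mean height a bump that rises to $\bar h/2+O(1)$ and returns to $O(1)$ within the window. Given $(c,y)$, the value of $f$ at element $j$ is the value at element $0$ times a sign common to all these blocks. Their elements $j$ therefore add the same bump, up to sign, $jw$ positions later. The blocks with a biased last element similarly add bumps $jw$ positions earlier.

The bumps with $j\ge1$ are disjoint. So the biased blocks add at most $\bar h/2+O(1)$ to the mean of $h_t$. The central blocks add $O(1)$, and the adjusters add $O(w^{0.6})$ to the mean. By Hoeffding's inequality, the deviations total $O(w^{0.6})$, except with probability $\exp\{-\Omega(w^{0.2})\}$. A union bound over the $O(r^5)$ values of $t$ gives
$$h_t(f)\le\delta t+\bar h/2+O(w^{0.6})\le\bar h+\delta t-c_0W,$$
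because $w^{0.6}=o(W)$ and $c_0W=\bar h/4$. Thus (A) and (B) hold with probability at least $1-\theta/10$.

*Step 4: small correlations.* Let $X\notin V_g$. For $J\subset\mathcal I$, put $P_J=\sum_{i\in J}P_i$, and let $\widehat\Pi_J(c,y)$ be the mean of $\prod_{i\in J}e_i$ under $\Pi$. Before normalization, the mean of $f(X)$ under $\mathbb P$ is
$$\sum_{J\subset\mathcal I}E\big[\rho\,\widehat\Pi_J\,\chi(c(X+P_J)(N))\big].$$
Choose $J$ to minimize the rank of $X+P_J$. Every other set gives rank at least $r/4$, by Lemma 4(b). By (8), the other terms total $o(1)$.

We can write $Y_g$ as $P_O$ plus a polynomial of rank at most two, where $O\subset\mathcal I$ contains all adjusters. If $J$ contains all adjusters, replace $X$ by $X+Y_g$ and $J$ by $J\triangle O$. This changes the mean by $o(1)$ and the ranks by at most two. Three cases remain.

- $J$ contains some but not all adjusters. Given their sum, their values are uniformly permuted and their mean is $o(1)$. The argument leading to (7), with $B=1$ and $\nu=0$, gives $\widehat\Pi_J=o(1)$.
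- $J$ contains no adjuster but contains a block that is not central. Then $|\widehat\Pi_J|\le\beta$.
- $J$ contains only central blocks. Expanding $\rho$ gives at most four terms $\pm E\chi(c(X+X')(N))$ with $X'\in V_g$. Each is at most $1/(Q-1)$ in absolute value, by (9).

In every case, the mean of $f(X)$ under $\mathbb P$ is at most $\theta/2$ in absolute value. After conditioning on (A) and (B), it is at most $0.7\theta$.

Draw the members of $\mathcal P_{g,\pi}$ independently from this conditional law. There are at least $r^3$ draws and $\exp\{O(r^2)\}$ choices of $(g,\pi,X)$, so (C) holds with high probability. Each character has probability $O(4^wQ^{-r})$, so all $O(r^8)$ draws are distinct with high probability. ∎

### Proof of Lemma 7

Let $\mathcal A$ be $\mathcal P$ or one of the sets $\mathcal A_\ell$. Then $|\mathcal A|\le Q^r$ and $2^k\ge Q^{r^2/2}$, so $|\mathcal A|L\le2^{k-3}$. We first find a rational function $a$ on $\mathcal X\setminus\Phi$ with
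$$\sum_Xa(X)\zeta(X)=1\quad(\zeta\in\mathcal A),\qquad\Big|\sum_Xa(X)\zeta(X)\Big|\le\frac14\quad(\zeta\notin\mathcal A). \tag{10}$$
Take $a=\sum_{\zeta\in\mathcal A}c_\zeta\zeta$. The first condition is a linear system whose matrix differs from $2^k$ times the identity by at most $L$ in each entry. It has a rational solution with $|c_\zeta|\le2^{1-k}$. The second sum is then at most $|\mathcal A|L2^{1-k}\le1/4$. Write $a_0$ for the function belonging to $\mathcal P$, and $a_\xi$ for the one belonging to $\mathcal A_\ell$ when $\xi\in\Xi_\ell$.

The union $\Xi$ of the bases will have $\Theta(m)$ elements. Choose an $\mathbb F_2$-subspace $U$ with $2|\Xi|+2<|U|=O(m)$, inside an $\mathbb F_q$-line on which no form $\operatorname{tr}(\lambda x)$ of a link vanishes identically. For each multiplier $\lambda$, the map from $\lambda\mathbb F_q$ to the characters of $U$ is then onto.

Choose the basis elements one at a time so that their characters on $U$ are nontrivial and all distinct. More than half of $\lambda\mathbb F_q$ is allowed at each step, so some allowed element lies outside the current span.

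Let $\Delta$ be a multiple of $|U|$ times all denominators of the functions above. Let $\kappa$ be a multiple of $|U|$ near $(1-\alpha)q^2+C_2m\Delta$, with $C_2$ large. For each $X\notin\Phi$, build $R_X\subset\mathbb F$ from pieces that lie in distinct, uniformly random cosets of $U$.

For each $\xi\in\Xi$, take $2\Delta|a_\xi(X)|/|U|$ cosets, and keep the half of each on which $\psi(\xi x)$ has the sign of $a_\xi(X)$. Then add whole cosets until $|R_X|=\kappa+4\Delta a_0(X)$. The number of whole cosets is a nonnegative integer, and there are enough cosets because $\alpha>0$.

By orthogonality on $U$, $\sum_{x\in R_X}\psi(\xi x)=\Delta a_\xi(X)$ for every $\xi\in\Xi$. Let $R$ be the union of the sets $\{X\}\times R_X$. For nontrivial $\zeta$ we have $\sum_{X\notin\Phi}\zeta(X)=-\Sigma(\zeta)$. So (10) gives (a), and also gives (b) for $\xi\in\Xi$.

For $\xi\notin\Xi\cup\{0\}$, the sum over each piece has mean zero and absolute value at most $|U|$. Apply Hoeffding's inequality to each of the $O(m)$ kinds of pieces, with a union bound over $\xi$. The whole cosets contribute $O(q\sqrt{|U|m})=O(m\sqrt p)$, with a constant independent of $C_1$. The half cosets contribute $O(m\sqrt{\Delta|U|m})=o(\sqrt p)$. Taking $C_1$ large completes (b). ∎

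### Proof of Theorem 2

We may assume $\varepsilon\le1/4$. Apply Theorem 6 with $B_0=\min(B,2)$ and $B_1=\max(B,10/\alpha)$. Both parities of $k$ occur as $r$ varies. Fix one large $r$ for each parity, with $L2^{-k}\le\varepsilon/2$, and use the one with $k\equiv m\pmod2$. From now on, constants may depend on $r$.

Take $R$ from Lemma 7. Form the start by deleting $R$, the rows $\Phi\times\{0\}$, and the rows $z_t$ with $t<\kappa L$. Then
$$n_0=2^k(q^2-\kappa)+O(\Delta)=\alpha p+O(m^2\sqrt p).$$
Let $t_1$ be the first step of the $(q^2-1)$st round. Once $z_{t_1}$ is deleted, the whole fiber $\{\varphi_0\}\times\mathbb F$ is gone. This takes at most $L(q^2-\kappa)\le\varepsilon n_0$ deletions. We show by induction that $z_t$ is the unique minimizer of (1) for $\kappa L\le t\le t_1$.

*Heights.* Suppose that the route has been followed up to time $t$, and put $G_t=(t/L-\kappa)MQ\ge0$. We have $h_t(\zeta)=t\Sigma(\zeta)/L+O(1)$. By Lemma 4(c), Lemma 7 and (4), the heights are as follows when $C_1$ is large.

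- For $\zeta\in\mathcal P$, the height of $(\zeta,0)$ is $4\Delta+h_t(\zeta)-(\kappa-1)MQ=4\Delta+G_t+O(1)$.
- Every other signed character with $\xi=0$ has height at most $\Delta+G_t+O(1)$.
- A character in a register has height $\Delta+O(1)$. This is because the elements of a block come in consecutive pairs with equal labels, equal values and opposite $\sigma$. Completed pairs cancel, as do the rows $\Phi\times\{0\}$.
- Every other signed character has height at most $\Delta/2$.

At $t=\kappa L$ this proves (i). Since $G_t\le\varepsilon n_0$, all nonconstant codewords keep weight at least $\alpha p/5$. The ratios $u(h+2)/u(h)$ of Algorithm 2 therefore lie in $[B_0,B_1]$. They vary by $O(1/p)$ across the heights in $\mathcal P$.

*The fiber is forced.* After division by the smallest power of $B$, the left sides of (5) form a finite family of integer polynomials in $B$. They are positive on $[B_0,B_1]$ and for large $B$. Hence they are bounded below by a positive constant on $[B_0,B_1]$ and at $B=2p+1$.

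For each of the three rules, the terms of (1) from $\mathcal P$ thus make any row outside the fiber $\varphi_t$ costlier than $z_t$ by at least $c\,u(4\Delta+G_t-O(1))$, with $c>0$. The other terms change the difference by at most $4p\,u(\Delta+G_t+O(1))$. This is negligible because $p=o(B_0^{\Delta})$.

*The row within the fiber is forced.* Characters with $\xi=0$ are constant on the fiber. Consider a register $\mathcal A_\ell\times\{\xi\}$. For each block, let $y$ be the sum of $\sigma(X)\psi(\xi x)$ over the deleted rows $(X,x)$ with $X$ in that block. Only open blocks can have $y\ne0$. Merge the two blocks linked by $\ell$ into one class, whose $y$ is the difference of theirs. Let every other block be its own class.

By Lemma 4(a), the height of a uniformly random member of the register has the form
$$\Delta+\sum_j e_jy_j .$$
Here the sum is over the classes with $y_j\ne0$ and the class $j_0$ of $\varphi_t$, and the $e_j$ are independent uniform signs.

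Deleting $(\varphi_t,x)$ changes $y_{j_0}$ by $s(x)=\pm\psi(\xi x)$, with a sign that does not depend on $x$. The register contributes
$$|\mathcal A_\ell|\,s(x)\,E\Big[e_{j_0}\,u\Big(\Delta+\sum_je_jy_j\Big)\Big]$$
to the cost. If $y_{j_0}=0$, this vanishes for every $x$. If $y_{j_0}=\pm1$, the rows that return $y_{j_0}$ to zero are cheaper than the others by at least $c\,u(\Delta-O(1))$.

Along the route every $y_j$ stays in $\{0,\pm1\}$, as we now check.

- In a class with one block, consecutive pairs cancel.
- The elements of two linked ordinary blocks alternate, because $10Q<w$. By the link equation, each element of the later block cancels the preceding element of the earlier one.
- For the link of a special pair, the first special element cancels the preceding ordinary element, and the second restores it. The other pairs of that special block occur while the ordinary block is not open.

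Hence no register prefers another row of the fiber to $z_t$.

If $\sigma(\varphi_t)=1$, all registers of the two links that determine its value have $y_{j_0}\ne0$. If $\sigma(\varphi_t)=-1$, take an ordinary block whose two determining links do not involve the block of $\varphi_t$. All registers of those links have $y_{j_0}\ne0$. In either case, the frequencies of these registers span $\mathbb F$.

Every other row of the fiber therefore loses at least $c\,u(\Delta-O(1))$ in some register. The remaining characters change the difference by at most $4p\,u(\Delta/2+O(1))$, which is negligible. This completes the induction.

Consequently, for $n\le(1-\varepsilon)n_0$ the output has no row in the fiber $\varphi_0$. On all other rows,
$$\sum_\zeta\zeta(\varphi_0)\zeta(X)=0,$$
where the sum is over all $2^k$ characters of $\mathcal X$. This is a linear dependence among $2^k$ columns with coefficients $\pm1$. Taking its inner product with one of these columns gives $\mu(H_{n,p})\ge1/(2^k-1)$. ∎

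### Proof of Corollary 3

Apply Theorem 2 with $\alpha=1$, $B=2$ and $\varepsilon/2$ in place of $\varepsilon$. The minimum distance is $n\{1-\mu(H_{n,p})\}/2$. ∎

### Proof of Proposition 8

Put $a=\frac12\log B$. The geometric rule minimizes the next value of $\Psi=\sum_fe^{ah(f)}$. The mean of $f$ over the remaining rows is $-h(f)/n$. The average next value is therefore
$$\Psi\cosh a-\frac{\sinh a}n\sum_fh(f)e^{ah(f)}\le\Psi e^{a^2/2},$$
where the sum is nonnegative because $f$ and $-f$ both occur. Hence $e^{an\mu(H_{n,p})}\le2p\exp\{an_0\mu_0+(n_0-n)a^2/2\}$, which is the first bound. The second follows from Hoeffding's inequality and a union bound over the signed characters. ∎
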